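# How Tight Is the Best Convolution Bound on Mean-CVaR?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scenario grouping bounds a mean-CVaR objective from below by applying one mean-CVaR measure inside the groups and another across them. The risk aversion can be split between the two in a continuum of ways. We ask how far the best split can fall short when it is chosen after the costs and the partition are known. For pure CVaR and one partition, we find the worst-case gap, relative to the range of the cost, exactly for every level $\alpha$. For mean-CVaR with a fixed positive CVaR weight, a nonnegative cost and a fixed number $n$ of nested partitions, the worst-case ratio of the best bound to the true risk is $(1+o(1))(n\ln L/L)^n$ as $\alpha\to1$, where $L=\ln\frac1{1-\alpha}$. Any split fixed in advance has worst-case ratio $O((1-\alpha)^{n/(n+1)})$. For one partition, both results extend to group subproblems, measured against the problem in which every group takes its own decisions. The exact gap extends to convex problems, and the asymptotic ratio to mixed-integer problems with nonnegative costs.

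**Keywords:** Stochastic programming; Scenario grouping; Mean-CVaR; Convolution of risk measures; Worst-case analysis.

## 1 Introduction

A stochastic program with too many scenarios can be bounded by dividing the scenarios into groups and solving one small problem per group. This approach was developed for mixed-integer problems by Sandıkçı et al. [2013] and Maggioni and Pflug [2016], among others. Maggioni and Spinelli [2026] survey it.

Under risk aversion, one must also decide how much of the aversion acts inside the groups and how much across them. Mahmutoğulları et al. [2018] give two product inequalities under which a convolution, that is, a composition, of two mean-CVaR measures lies below a given one. They examine three members of the resulting family and show by example that the best member depends on the partition. Bayraksan et al. [2024] develop related criteria for $\phi$-divergence and Wasserstein ambiguity sets.

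The quality of one fixed composition has been studied in connection with time consistency. Xin and Shapiro [2012] bound nested risk measures by static ones. Iancu et al. [2015], whose work is the closest to ours, measure a fixed composition by its worst-case ratio to a static risk measure and report analytical results for two-period CVaR. Pflug and Pichler [2016] show that CVaR decomposes exactly if the inner level may depend on the group through a dual variable. Hau et al. [2023] show that this decomposition can fail under optimization. In the family of Mahmutoğulları et al. [2018], all groups share the same parameters.

We ask what this family achieves as a whole: *if the best split is chosen for each instance, how much of the risk can still be lost?* We are not aware of earlier work on this question. We give three answers.

First, for pure CVaR at level $\alpha$ and one partition, the largest possible loss is exactly $\Gamma(\alpha)$ times the range of the cost, where

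$$
\Gamma(\alpha)=\max_{m\in\{1,2,\dots\}}\frac{m(1-q_m)^2}{1+m(1-q_m)},\qquad q_m^m\bigl(1+m(1-q_m)\bigr)=1-\alpha,\quad q_m\in(0,1). \tag{1}
$$

The same constant holds for convex group subproblems.

Second, let $L=\ln\frac1{1-\alpha}$ and fix a positive CVaR weight. For mixed-integer problems with nonnegative costs, an explicit list of splits loses at most a factor $(1+o(1))L/\ln L$ as $\alpha\to1$. In the worst case, the whole continuum does no better asymptotically. For optimization problems we always measure the loss against the problem that keeps the true risk measure but lets each group decide separately.

Third, for a given nonnegative cost and a fixed number $n$ of nested partitions, the worst-case ratio is asymptotic to $(n\ln L/L)^n$, again for a fixed positive CVaR weight. Thus every fixed composition can lose a power of $1/(1-\alpha)$, whereas the best one loses only a power of its logarithm.

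Section 2 introduces the notation. Section 3 proves the results, Section 4 evaluates (1) at common risk levels, and Section 5 concludes.

## 2 Convolutions of Mean-CVaR Risk Measures

All probability spaces are finite, and all scenarios have positive probability.

### 2.1 Mean-CVaR

For $0\le l\le1\le u$, define

$$
\begin{aligned}
\rho_{[l,u]}(Z)&=\max\{\mathbb E[\mu Z]: l\le\mu\le u,\ \mathbb E[\mu]=1\}\\
&=\min_\eta\bigl\{l\,\mathbb E[Z]+(1-l)\eta+(u-l)\mathbb E[(Z-\eta)_+]\bigr\}.
\end{aligned}\tag{2}
$$

The second equality is linear programming duality, and the minimum is attained between $\min Z$ and $\max Z$ (see also Rockafellar and Uryasev [2002]).

Fix $\epsilon\in(0,1]$ and $\alpha\in(0,1)$, and put

$$
\beta=1-\alpha,\qquad L=\ln(1/\beta),\qquad \ell=1-\epsilon,\qquad U=1-\epsilon+\epsilon/\beta.
$$

The measure to be bounded is $\rho=(1-\epsilon)\mathbb E+\epsilon\,\mathrm{CVaR}_\alpha=\rho_{[\ell,U]}$. Note that $\epsilon\le U\beta\le1$, and that $\rho(\mathbf 1_A)=U\beta$ whenever $P(A)=\beta$.

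### 2.2 Splits and the Best Bound

Let $n\ge1$ successively finer partitions generate $\mathscr G_1\subseteq\dots\subseteq\mathscr G_n$. Let $\mathscr G_0$ be trivial, and let $\mathscr G_{n+1}$ contain all events. A *split* is a list $\theta=([l_t,u_t])_{t=1}^{n+1}$ with $0\le l_t\le1\le u_t$ and

$$
\prod_t l_t\ge\ell,\qquad\prod_t u_t\le U. \tag{3}
$$

For $n=1$, these are the conditions of Mahmutoğulları et al. [2018].

A $\mathscr G_t$-measurable weight $\mu_t$ is *admissible* if $l_t\le\mu_t\le u_t$ and $\mathbb E[\mu_t|\mathscr G_{t-1}]=1$. The convolution of the corresponding conditional mean-CVaR measures is

$$
\widetilde\rho_\theta(Z)=\max\{\mathbb E[\mu_1\cdots\mu_{n+1}Z]:\ \mu_1,\dots,\mu_{n+1}\text{ admissible}\}.
$$

By (3), $\widetilde\rho_\theta\le\rho$. Our object of study is the best bound

$$
\overline\rho(Z)=\sup_\theta\widetilde\rho_\theta(Z).
$$

We repeatedly use the following completion property.

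**(C)** If $\nu$ is $\mathscr G_t$-measurable, $0\le\nu\le u_t$ and $\mathbb E[\nu|\mathscr G_{t-1}]\le1-l_t$, then some admissible $\mu_t$ satisfies $\mu_t\ge\nu$.

Indeed, $\max\{l_t,\nu\}$ has conditional mean at most one. It can be raised towards $u_t$ until that mean equals one.

The next example, which is in the spirit of Iancu et al. [2015], shows what a fixed split can lose.

**Example 1:** Given $\theta$, choose $t$ with $u_t\le U^{1/(n+1)}$. Let $Z=\mathbf 1_A$ with $P(A)=\beta$. Take $\mathscr G_s$ trivial for $s<t$ and generated by $A$ for $s\ge t$. Then $\widetilde\rho_\theta(Z)\le u_t\beta\le U^{-n/(n+1)}\rho(Z)$. For $\epsilon=1$ and $n=1$, the gap is at least $1-\sqrt{1-\alpha}$.

### 2.3 Group Subproblems

Let $n=1$, with partition $\mathcal S=\{S_j\}$. Let $\mathcal Z_j\subset\mathbb R^{S_j}$ be the set of cost vectors attainable in group $j$. We assume that it is nonempty and compact, and write $\mathcal Z=\prod_j\mathcal Z_j$.

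This setting covers two-stage problems and multi-stage problems in which $\rho$ is applied to the total cost. It also covers nested objectives when every group is a union of whole second-stage subtrees. The cost is then the first-stage cost plus the risk-adjusted cost-to-go.

Let $G_\theta$ take the value $\min_{Z\in\mathcal Z_j}\rho_{[l_2,u_2]}(Z|S_j)$ on $S_j$. The group subproblem bound satisfies

$$
LB(\theta):=\rho_{[l_1,u_1]}(G_\theta)=\min_{Z\in\mathcal Z}\widetilde\rho_\theta(Z)\ \le\ z^{\mathcal S}:=\min_{Z\in\mathcal Z}\rho(Z)\ \le\ z^*,
$$

where $z^*$ is the optimal value of the original problem.

The difference $z^*-z^{\mathcal S}$ arises because the groups decide separately, and no split can recover it. For instance, if a binary first-stage decision costs one unless it matches the group, then $z^{\mathcal S}=0<z^*$. We therefore study $z^{\mathcal S}-LB(\theta)$, the loss caused by the convolution.

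## 3 Quality of the Bounds

Section 3.1 finds the exact gap for CVaR by solving a problem in plane geometry. Section 3.2 treats optimization problems, and Section 3.3 treats nested partitions.

### 3.1 Exact Gap for CVaR Risk Measure

In this section $\epsilon=1$ and $n=1$, so $U=1/\beta$. Every split is dominated by one of the form

$$
\theta(a)=([0,a],[0,U/a]),\qquad1\le a\le U.
$$

The function $q^m(1+m(1-q))$ increases from zero to one on $[0,1]$, so $q_m$ in (1) is well defined. Put

$$
\gamma_m=Uq_m^m=\frac1{1+m(1-q_m)},\qquad\kappa_m=q_m+\gamma_m(1-q_m).
$$

The $m$th term of (1) equals $1-\kappa_m=(1-q_m)(1-\gamma_m)$. It tends to zero because $q_m^m\ge\beta/(m+1)$, so the maximum in (1) is attained. Substitution gives

$$
1+(m+1-\gamma_m)q_m=(m+1)\kappa_m,\qquad1+mq_m-\gamma_m=m\kappa_m. \tag{4}
$$

The first proposition shows that a decreasing region of unit area has a large intersection with some rectangle of unit area.

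**Proposition 1:** Let $f:[0,1]\to[0,U]$ be nonincreasing with integral one, and let

$$
F(a)=\int_0^{1/a}\min\{a,f(s)\}\,ds.
$$

Then $F^*:=\max_{1\le a\le U}F(a)\ge1-\Gamma(\alpha)$.

**Proof:** Let $D=\{(s,y):0\le s\le1,\ 0\le y\le f(s)\}$ and $R(a)=[0,1/a]\times[0,a]$. Then $F(a)$ is the area $|D\cap R(a)|$.

We may assume that $f$ is a decreasing homeomorphism of $[0,1]$ onto $[0,U]$. Such functions approximate $f$ in $L^1$, and their integral can be corrected to one by mixing with a small amount of a fixed homeomorphism of larger or smaller integral. The value $F^*$ is continuous in $L^1$.

*Step 1: two interlacing sequences.* The map $\Phi(a)=1/f^{-1}(a)$ is an increasing bijection from $[0,U)$ to $[1,\infty)$. Since $|D|=1$, we have $af^{-1}(a)<1$ on $[0,U]$, and hence $\Phi(a)>a$.

Set $a_{-1}=0$ and $a_i=\Phi(a_{i-1})$, so that $a_0=1$. Stop at the first $m\ge1$ with $a_m\ge U$. Such an $m$ exists, since otherwise the sequence would have a limit $a\le U$ with $af^{-1}(a)=1$. Set $b_m=U$ and $b_{i-1}=\Phi^{-1}(b_i)=f(1/b_i)$. Monotonicity gives

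$$
a_{i-1}<b_i\le a_i,\qquad i=0,\dots,m. \tag{5}
$$

For $1\le i\le m$, put $r_i=a_{i-1}/a_i$ and $r_i'=b_{i-1}/b_i$. Then

$$
\begin{aligned}
|D\cap\{1/a_i<s\le1/a_{i-1}\}|&=F(a_{i-1})-r_i\le F^*-r_i,\\
|D\cap\{b_{i-1}<y\le b_i\}|&=F(b_i)-r_i'\le F^*-r_i'.
\end{aligned}\tag{6}
$$

Indeed, the rest of $D\cap R(a_{i-1})$ is the rectangle $[0,1/a_i]\times[0,a_{i-1}]$, and the rest of $D\cap R(b_i)$ is $[0,1/b_i]\times[0,b_{i-1}]$.

*Step 2: a cover of $D$.* Let $r^*$ be the largest of the $2m$ ratios. Choose $k\in\{0,\dots,m\}$ so that $r^*=r_{k+1}$ or $r^*=r_k'$. The rectangle $H=[0,1/a_k]\times[0,b_k]$ has area $\gamma=b_k/a_k\in(0,1]$. The $m$ numbers

$$
r_1,\dots,r_k,\ r'_{k+1},\dots,r'_m \tag{7}
$$

have product $\gamma/U$. Let $\Sigma$ be their sum and $\pi=(\gamma/U)^{1/m}$ their geometric mean. Then $\Sigma\ge m\pi$ and $r^*\ge\pi$.

The region $D$ is covered by $H$, the vertical strips in (6) with $i\le k$, and the horizontal strips with $i>k$. Hence

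$$
1\le mF^*-\Sigma+|D\cap H|. \tag{8}
$$

Moreover,

$$
|D\cap H|\le\min\{\gamma,\ F^*-(1-\gamma)r^*\}. \tag{9}
$$

To check the second bound, suppose first that $r^*=r_{k+1}$. Then $D\cap R(a_k)$ contains $D\cap H$ and the disjoint rectangle $[0,1/a_{k+1}]\times(b_k,a_k]$. If instead $r^*=r_k'$, then $D\cap R(b_k)$ contains $D\cap H$ and the disjoint rectangle $(1/a_k,1/b_k]\times[0,b_{k-1}]$. In both cases the added area is $(1-\gamma)r^*$.

*Step 3: three cases.* Let $\Psi_m(x)=1+(m+1-x)(x/U)^{1/m}$. This function is increasing on $[0,1]$, and $\Psi_m(\gamma_m)=(m+1)\kappa_m$ by (4).

If $\gamma\ge\gamma_m$, then (8) and (9) give

$$
(m+1)F^*\ge\Psi_m(\gamma)\ge(m+1)\kappa_m.
$$

If $\pi\le\gamma<\gamma_m$, they give $mF^*\ge1+m(\gamma/U)^{1/m}-\gamma$. The right side is concave in $\gamma$ and has derivative $\pi/\gamma-1\le0$. It is therefore at least its value at $\gamma_m$, which is $m\kappa_m$ by (4).

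Finally, suppose that $\gamma<\pi$. Then $m\ge2$ and $\gamma<\pi':=U^{-1/(m-1)}$. By (5), one of the numbers (7) is smaller than $\gamma$, namely $r_k$ if $k\ge1$ and $r_1'$ if $k=0$. Write it as $\gamma/x$ with $x>1$. The remaining numbers have product $x/U$, so

$$
\begin{aligned}
\Sigma-\gamma&\ge(m-1)\pi'x^{1/(m-1)}-\gamma(1-1/x)\\
&\ge(m-1)\pi'+\pi'\ln x-\gamma(1-1/x)\ \ge\ (m-1)\pi'.
\end{aligned}
$$

Now (8) and (9) give $mF^*\ge1+(m-1)\pi'=\Psi_{m-1}(1)\ge m\kappa_{m-1}$.

In every case, $F^*\ge\min_i\kappa_i=1-\Gamma(\alpha)$. □

We now translate this into a statement about dual weights. The conditional mean of a weight supplies the group-dependent levels of Pflug and Pichler [2016], and Proposition 1 selects one common level to replace them.

**Proposition 2:** Let $0\le\mu\le U$ and $\mathbb E[\mu]=1$. There are $a\in[1,U]$ and weights $\mu_1,\mu_2$ admissible for $\theta(a)$ such that $\mathbb E[(\mu-\mu_1\mu_2)_+]\le\Gamma(\alpha)$.

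**Proof:** Let $\varphi=\mathbb E[\mu|\mathscr G_1]$. Apply Proposition 1 to its nonincreasing rearrangement, and let $a$ maximize $F$. Filling the groups in decreasing order of $\varphi$ gives a $\mathscr G_1$-measurable $\chi\in[0,1]$ with

$$
\mathbb E[\chi]=1/a,\qquad\mathbb E[\chi\min\{a,\varphi\}]=F(a).
$$

Take $\mu_1=a\chi$. By (C), there is an admissible $\mu_2\ge\mu/\max\{a,\varphi\}$. Both $\mu$ and $\mu_1\mu_2$ dominate $a\chi\mu/\max\{a,\varphi\}$, whose expectation is $F(a)\ge1-\Gamma(\alpha)$. □

**Theorem 1:** Let $\epsilon=1$, $n=1$ and $\alpha\in(0,1)$. For every cost $Z$ and every partition,

$$
\mathrm{CVaR}_\alpha(Z)-\overline\rho(Z)\le\Gamma(\alpha)(\max Z-\min Z).
$$

For every $\alpha$, equality holds for some partition and some nonconstant zero-one cost.

**Proof:** By translation and scaling, it suffices to bound the gap by $\Gamma(\alpha)$ when $0\le Z\le1$. This follows by applying Proposition 2 to an optimal weight in (2).

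For equality, let $m$ attain the maximum in (1), and write $q=q_m$. Give group $j$ probability $q^j-q^{j+1}$ for $0\le j<m$, and give group $m$ probability $q^m$. Within group $j$, let $Z=1$ with conditional probability $q^{m-j}$, and let $Z=0$ otherwise. Then $P(Z=1)=q^m(1+m(1-q))=\beta$, so $\mathrm{CVaR}_\alpha(Z)=1$.

Let $f=Uq^{m-j}$ on $(q^{j+1},q^j]$ for $j<m$, and $f=U$ on $[0,q^m]$. The inner risk of group $j$ is $\min\{1,Uq^{m-j}/a\}$, so $\widetilde\rho_{\theta(a)}(Z)=F(a)$.

Call the numbers $q^{-j}$ and $Uq^{m-j}$ that lie in $[1,U]$ breakpoints. They include $1$ and $U$. Between consecutive breakpoints, $w=|\{f>a\}|$ and $y=f(1/a)$ are constant. Also $y<a$, because $sf(s)\le\gamma_m<1$. Hence $F(a)=wa+y/a+\text{const}$ on such an interval. This is convex, so $F$ is maximized at a breakpoint.

At a breakpoint $a=q^{-j}$ we have $j<m$. Dividing $D\cap R(a)$ at $s=q^{j+1}$ gives

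$$
F(a)\le aq^{j+1}+(1-q)\gamma_m=\kappa_m.
$$

At a breakpoint $a=Uq^{m-j}$ we have $j\ge1$. Dividing $D\cap R(a)$ at height $qa$ gives

$$
F(a)\le q+(1-q)aq^j=\kappa_m.
$$

Thus $\overline\rho(Z)\le\kappa_m=1-\Gamma(\alpha)$. □

The extremal instance is a geometric staircase. Its tail event is spread over groups whose tail frequencies lie on $m+1$ different scales, and no common level suits all of them.

### 3.2 Gap for Optimization Problem

We call the group subproblems *convex* if, for every $j$, each convex combination of elements of $\mathcal Z_j$ is pointwise at least some element of $\mathcal Z_j$. This holds when the feasible sets and the cost functions are convex.

**Corollary 1:** Let $\epsilon=1$. Suppose that the group subproblems are convex and that all attainable costs lie in an interval of length $w$. Then some $a\in[1,U]$ satisfies

$$
z^{\mathcal S}-LB(\theta(a))\le\Gamma(\alpha)w.
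$$

The constant cannot be improved.

**Proof:** By monotonicity, replacing each $\mathcal Z_j$ by its convex hull leaves $z^{\mathcal S}$ unchanged. The minimax theorem then gives one weight $\mu$, feasible in (2), with $\mathbb E[\mu Z]\ge z^{\mathcal S}$ for all $Z\in\mathcal Z$. The weights from Proposition 2 satisfy $\mathbb E[\mu_1\mu_2Z]\ge z^{\mathcal S}-\Gamma(\alpha)w$ for all such $Z$. Sharpness follows from Theorem 1 with singleton sets $\mathcal Z_j$. □

With integer variables the minimax step is unavailable. Instead, we let each group take its solution from a suitable member of a geometric list of splits.

Let $\epsilon\in(0,1]$, let $m\ge1$ be an integer, and put $\lambda=U^{1/m}$. Define

$$
\theta_0=([1,1],[\ell,U]),\qquad\theta_m=([\ell,U],[1,1]),
$$

$$
\theta_i=\bigl([\sqrt\ell,\lambda^i],[\sqrt\ell,\lambda^{m-i}]\bigr),\qquad0<i<m.
$$

For $m=2$, these are the three bounds examined by Mahmutoğulları et al. [2018].

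**Theorem 2:** Let $n=1$, let all attainable costs be nonnegative, and put $c=1-\sqrt{1-\epsilon}$. Without any convexity assumption,

$$
z^{\mathcal S}\le\bigl(m+1+c^{-3}U^{1/m}\bigr)\max_{0\le i\le m}LB(\theta_i).
$$

**Proof:** Write $G_i=G_{\theta_i}$, $B=\max_iLB(\theta_i)$ and $T_i=\{G_i>B/c\}$. We first show that

$$
\lambda^i\,\mathbb E[G_i\mathbf 1_{T_i}]\le B,\qquad1\le i\le m. \tag{10}
$$

For these $i$, the outer measure has $1-l_1\ge c$. If $P(T_i)>c\lambda^{-i}$, then (C) applied to $c\mathbf 1_{T_i}/P(T_i)$ gives $LB(\theta_i)\ge c\,\mathbb E[G_i|T_i]>B$, which is impossible. Hence (C) applies to $\lambda^i\mathbf 1_{T_i}$, and (10) follows.

Next,

$$
G_i\ge(c/\lambda)G_{i-1},\qquad1\le i\le m. \tag{11}
$$

Indeed, if $\mu$ is an admissible inner weight for $\theta_{i-1}$, then $c\mu/\lambda$ is dominated by an admissible inner weight for $\theta_i$. This follows from (C) if $i<m$, and from $\mu\le\lambda$ if $i=m$.

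Put $\eta=\lambda B/c^3$. For group $j$, let $i(j)$ be the least $i<m$ with $G_i\le c\eta$ on $S_j$. Set $i(j)=m$ if there is no such index. Form $Z\in\mathcal Z$ by taking, in each group $j$, an optimal cost vector for $\theta_{i(j)}$. We claim that, on $S_j$ and with $i=i(j)$,

$$
U\,\mathbb E[(Z-\eta)_+|S_j]\le\lambda^iG_i. \tag{12}
$$

For $i=m$, this holds because $G_m=\mathbb E[Z|S_j]$. For $i<m$, let $\eta_j\ge0$ attain the minimum in (2) for the inner measure. Since $Z\ge(Z-\eta_j)_+$ and $1-l_2\ge c$,

$$
G_i\ge c\eta_j+\lambda^{m-i}\,\mathbb E[(Z-\eta_j)_+|S_j].
$$

Thus $\eta_j\le\eta$, and (12) follows.

If $i(j)\ge1$, then $G_{i(j)-1}>c\eta$ on $S_j$, so (11) gives $S_j\subseteq T_{i(j)}$. Combining (10) and (12),

$$
\begin{aligned}
z^{\mathcal S}\le\rho(Z)&\le\eta+U\,\mathbb E[(Z-\eta)_+]\\
&\le\eta+\mathbb E[G_0]+\sum_{i=1}^m\lambda^i\,\mathbb E[G_i\mathbf 1_{T_i}]\ \le\ \eta+(m+1)B.\qquad\square
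\end{aligned}
$$

Fix $\epsilon$, let $\alpha\to1$, and take $m=\lceil\ln U/(\ln L-2\ln\ln L)\rceil$. Then $U^{1/m}\le L/(\ln L)^2$, and the factor in Theorem 2 is $(1+o(1))L/\ln L$. Proposition 3 below, with $n=1$ and singleton sets $\mathcal Z_j$, shows that even the leading constant cannot be improved by using all splits.

### 3.3 Extension to Nested Partitions

We now consider a given cost and $n$ nested partitions. Equivalently, we compare static mean-CVaR with its time-consistent lower bounds of the form $\widetilde\rho_\theta$ on a tree with $n+1$ random stages. Define

$$
\mathcal R_n(\epsilon,\alpha)=\inf\frac{\overline\rho(Z)}{\rho(Z)},
$$

where the infimum is over all finite probability spaces, all chains of $n$ partitions, and all nonzero $Z\ge0$.

Throughout this section, $n$ and $\epsilon$ are fixed and $\alpha\to1$. All error terms are uniform over the instance and the split.

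**Proposition 3:** $\mathcal R_n(\epsilon,\alpha)\le(1+o(1))(n\ln L/L)^n$.

**Proof:** Put $\delta=L/\lceil L\rceil$, so $\delta\to1$. Let $\mathcal Y$ be the set of vectors $y\in(\delta\mathbb Z_{\ge0})^{n+1}$ with coordinate sum $L$. Then $|\mathcal Y|=(1+o(1))L^n/n!$.

The first partition has one group of probability $e^{-y_1}/|\mathcal Y|$ for each $y\in\mathcal Y$. The remaining probability forms a group with cost zero. At each step $t=2,\dots,n+1$, the surviving part of group $y$ survives again with conditional probability $e^{-y_t}$, and otherwise receives cost zero. Parts of probability zero are omitted. Let $Z=1$ on the final survivors. Then $P(Z=1)=\beta$ and $\rho(Z)=U\beta$.

Take any split and write $v_t=\ln u_t$. Replacing every $l_t$ by zero can only increase its value. After this replacement, the nested risk of group $y$ is

$$
V(y)=\exp\Bigl(-\sum_{t\ge2}(y_t-v_t)_+\Bigr).
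$$

Since $\sum_tv_t\le\ln U$ and $\sum_ty_t=L$,

$$
u_1e^{-y_1}V(y)\le U\beta\exp\Bigl(-\sum_{t\ge2}(v_t-y_t)_+\Bigr).
$$

Using $\eta=L^{-n}$ in (2) for the outermost measure gives

$$
\widetilde\rho_\theta(Z)\le L^{-n}+\frac{U\beta}{|\mathcal Y|}\sum_{y:\,V(y)>L^{-n}}\exp\Bigl(-\sum_{t\ge2}(v_t-y_t)_+\Bigr). \tag{13}
$$

A vector $y$ is determined by its last $n$ coordinates. The condition $V(y)>L^{-n}$ means that $\sum_{t\ge2}(y_t-v_t)_+<n\ln L$. The terms with $y_t\ge v_t$ for all $t\ge2$ therefore contribute at most

$$
\binom{\lfloor n\ln L/\delta\rfloor+n}{n}=(1+o(1))\frac{(n\ln L)^n}{n!}
$$

to the sum in (13). In the other terms, each coordinate with $y_t<v_t$ is summed as a geometric series, and each remaining coordinate takes $O(\ln L)$ values. They contribute $O((\ln L)^{n-1})$. Dividing (13) by $U\beta\ge\epsilon$ proves the claim. □

For the converse, we label each tail scenario by the split that would suit it. A heavy label yields a good bound directly. If all labels are light, a random split serves many of them at once.

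**Proposition 4:** $\mathcal R_n(\epsilon,\alpha)\ge(1-o(1))(n\ln L/L)^n$.

**Proof:** Let $Z\ge0$ be nonzero. Dividing a scenario into two copies with the same cost and the same groups changes none of the risk values. We may therefore assume that $Z$ takes its largest values on an event $A$ of probability exactly $\beta$. With $I=\mathbb E[Z\mathbf 1_A]>0$,

$$
\rho(Z)=\ell\,\mathbb E[Z]+(U-\ell)I\le I/\beta\le UI/\epsilon. \tag{14}
$$

Put

$$
c=1-\ell^{1/(n+1)},\quad\Lambda=\ln U,\quad N=\lfloor\Lambda\rfloor,\quad h=\ln\ln L,\quad\tau=(\ln L)^{3n+3}L^{-n}.
$$

All splits below have $l_t=1-c$ for every $t$.

*Step 1: labels.* Let $Q$ be the probability measure with density $W=Z\mathbf 1_A/I$, and let $M_t=\mathbb E[W|\mathscr G_t]$. On $\{W>0\}$, put $Y_t=\ln(M_t/M_{t-1})$, so that $\sum_tY_t=\ln W$. We have

$$
Q(Y_t<-h)=\mathbb E[M_t\mathbf 1\{M_t<e^{-h}M_{t-1}\}]\le e^{-h},
$$

$$
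Q(\ln W<L-h)\le e^{L-h}P(A)=e^{-h}.
$$

Let $\Omega'$ be the part of $\{W>0\}$ where none of these events occurs. Then $Q(\Omega')=1-o(1)$.

On $\Omega'$, for large $L$, the integers $\lfloor Y_t+2h\rfloor$ are nonnegative and sum to at least $N$. Give each scenario of $\Omega'$ a label $y\in\mathbb Z_{\ge0}^{n+1}$ with

$$
\sum_ty_t=N,\qquad y_t\le Y_t+2h. \tag{15}
$$

Let $C_y$ be the set of scenarios with label $y$. We consider only labels for which $C_y$ is nonempty.

*Step 2: a heavy label.* Suppose that $Q(C_y)>\tau$ for some $y$, and take $u_t=e^{y_t}$. By (C), there are admissible weights $\mu_t\ge c\min\{u_t,M_t/M_{t-1}\}$, where $0/0=0$. On $C_y$, (15) gives $\mu_t\ge ce^{y_t-2h}$. Using (14),

$$
\overline\rho(Z)\ge c^{n+1}e^{N-2(n+1)h}I\tau\ge\frac{c^{n+1}\epsilon}{e}\,\frac{(\ln L)^{n+1}}{L^n}\,\rho(Z).
$$

This exceeds the required bound for large $L$. From now on, assume that $Q(C_y)\le\tau$ for all $y$.

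*Step 3: light labels.* Let $M_t^y=\mathbb E[W\mathbf 1_{C_y}|\mathscr G_t]$. Where $M_t>0$, let $H_t^y=M_t^y/M_t=Q(C_y|\mathscr G_t)$. On $C_y$, put $X_t=\ln(H_t^y/H_{t-1}^y)$. Then, on $C_y$,

$$
\ln(M_t^y/M_{t-1}^y)=Y_t+X_t,\qquad\sum_tX_t=\ln\frac1{Q(C_y)}\ge\ln\frac1\tau. \tag{16}
$$

As in Step 1,

$$
Q(C_y\cap\{X_t<-h\})=\mathbb E_Q[H_t^y\mathbf 1\{H_t^y<e^{-h}H_{t-1}^y\}]\le e^{-h}Q(C_y).
$$

Put $d=(\ln L)^2$. At most $(n+1)(d+1)(N+1)^{n-1}$ labels have a coordinate below $d$. Each has mass at most $\tau$, so their total mass is $o(1)$. Let $\Omega''$ consist of the scenarios of $\Omega'$ with $X_t\ge-h$ and $y_t\ge d$ for all $t$. Then $Q(\Omega'')=1-o(1)$.

*Step 4: weights for a given split.* Let $\Delta=\{v\in\mathbb R_{\ge0}^{n+1}:\sum_tv_t=\Lambda\}$ and $K=(2d+1)^{n+1}$. For $v\in\Delta$, define

$$
B_t(v)=\bigcup_{y:\,\|y-v\|_\infty\le d}\bigl\{M_t^y\ge(K/c)e^{v_t}M_{t-1}^y>0\bigr\},\qquad B(v)=\bigcap_tB_t(v).
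$$

The union has at most $K$ terms, so the conditional Markov inequality gives $P(B_t(v)|\mathscr G_{t-1})\le ce^{-v_t}$.

Take the split with $u_t=e^{v_t}$. By (C), it has admissible weights $\mu_t\ge e^{v_t}\mathbf 1_{B_t(v)}$. Their product is at least $\ell$ everywhere and equals $U$ on $B(v)$. By (14),

$$
\overline\rho(Z)\ge\ell\,\mathbb E[Z]+(U-\ell)I\,Q(B(v))\ge Q(B(v))\,\rho(Z). \tag{17}
$$

*Step 5: averaging over splits.* Fix $\omega\in\Omega''$ with label $y$. By (16), we can choose $x_t\in[-h,X_t(\omega)]$ with $\sum_tx_t=\ln(1/\tau)$. Then $|x_t|=O(\ln L)$. Put $h'=2h+\ln(K/c)=O(\ln\ln L)$ and

$$
\Delta_\omega=\Bigl\{v\in\mathbb R^{n+1}:\sum_tv_t=\Lambda,\quad v_t\le y_t+x_t-h'\text{ for all }t\Bigr\}.
$$

The slacks in these inequalities sum to

$$
\sigma=N-\Lambda+\ln(1/\tau)-(n+1)h'=(1+o(1))\,n\ln L.
$$

Thus $\Delta_\omega$ is a translate of $-(\sigma/\Lambda)\Delta$, and its points are within $O(\ln L)$ of $y$. For large $L$ they are within $d$ of $y$, and hence lie in $\Delta$.

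For $v\in\Delta_\omega$, (15) and (16) give, at $\omega$,

$$
\ln(M_t^y/M_{t-1}^y)\ge y_t-2h+x_t\ge v_t+\ln(K/c).
$$

Therefore $\omega\in B(v)$. If $v$ is uniform on $\Delta$, the mean of $Q(B(v))$ is consequently at least

$$
Q(\Omega'')(\sigma/\Lambda)^n=(1-o(1))(n\ln L/L)^n.
$$

Inequality (17) completes the proof. □

**Theorem 3:** For fixed $n\ge1$ and $\epsilon\in(0,1]$, as $\alpha\to1$,

$$
\mathcal R_n(\epsilon,\alpha)=(1+o(1))\left(\frac{n\ln\ln\frac1{1-\alpha}}{\ln\frac1{1-\alpha}}\right)^n.
$$

**Proof:** Combine Propositions 3 and 4. □

The leading term does not depend on the CVaR weight $\epsilon$.

## 4 Numerical Values

Table 1 evaluates formula (1). Gaps are given as fractions of the range of the cost. The last row is the lower bound from Example 1, which applies to every split fixed in advance.

| $\alpha$ | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
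| Worst gap of the best split, $\Gamma(\alpha)$ | 0.381 | 0.422 | 0.496 | 0.548 | 0.619 | 0.690 |
| Groups in the extremal instance | 2 | 2 | 3 | 3 | 4 | 4 |
| Worst gap of any fixed split, at least | 0.452 | 0.553 | 0.684 | 0.776 | 0.900 | 0.968 |

Table 1: Worst-case gaps for pure CVaR and one partition.

At $\alpha=0.99$, consider a zero-one cost whose CVaR is one. Under every partition, the best split gives a bound of at least $0.38$. Every fixed split gives at most $0.1$ on some such instance. The table also shows that the worst case does not need many groups: at $\alpha=0.9$, three suffice.

## 5 Conclusion

We have quantified what is gained by having a continuum of convolution bounds. For CVaR and one partition, the worst-case gap of the best bound is given by (1) and is attained by a geometric staircase. For mean-CVaR with a fixed positive weight and nonnegative costs, choosing the split after seeing the instance reduces the worst-case loss from a power of $1/(1-\alpha)$ to a polylogarithmic factor. We determined the leading constant of this factor for every fixed depth. With one partition, a geometric list of splits attains it for mixed-integer group subproblems, relative to $z^{\mathcal S}$.

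Two questions remain open. One is the exact gap at a given $\alpha$ when $\epsilon<1$ or when the subproblems are nonconvex. The other is whether Theorem 3 extends, for $n\ge2$, to mixed-integer decisions taken inside the finest groups.
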